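\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{func}{Function}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcs}{\mu_{\mathrm{CS}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CR}{\mathrm{Cost\_Reg}}
\newcommand{\QR}{\mathrm{Quality\_Reg}}
\allowdisplaybreaks

\title{Search--Verify Elimination with Instance-Dependent and\\
Minimax-Optimal Guarantees for Bandits with Cost Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker often wants the cheapest action that is good enough. In
Multi-Armed Bandits with Cost Subsidy (MAB-CS), an arm is good enough if its
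mean is at least a fraction $1-\alpha$ of the best mean, or of the mean of a
reference arm. The logarithmic regret bounds known for the algorithms PE,
PE-CS and COF diverge as the optimal arm approaches this threshold. We
introduce Search--Verify Elimination (SVE) and prove instance-dependent bounds
that remain finite on every instance. Up to constants, they recover the
earlier bounds and can reduce the coefficient of $\log T$ by a factor of $K$,
where $T$ is the horizon and $K$ the number of arms. SVE also attains the
optimal worst-case trade-off between cost and quality regret. In particular,
for $K\ge3$ and $T\ge K\log^3(eK)$, the minimax regret is
$\Theta(T^{2/3}(K+\log T)^{1/3})$. This improves both the known upper bound
and the known lower bound, and shows that a logarithm is unavoidable. Finally,
for any fixed vector of distinct costs, we determine the exact leading constant
of the minimax regret with Gaussian rewards. One policy attains this constant
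and retains the logarithmic instance-dependent bounds.
\end{abstract}

\section{Introduction}

A service that routes messages through several carriers knows their prices,
but has to learn their delivery rates. It may be content with any carrier
that achieves 90\% of the best rate, and wish to use the cheapest such carrier.
The service must then keep sampling expensive carriers in order to learn what
the standard is. If a cheap carrier is close to the standard, deciding whether
it qualifies can cost far more than the answer is worth. A good policy should
settle clear cases quickly and stop investigating close ones at the right time.

\subsection{The Cost Subsidy Setting}

There are $K\ge2$ arms with known costs $0\le c_1\le\dots\le c_K\le1$. Arm $i$
gives independent $1$-subgaussian rewards with unknown mean $\mu_i\in[0,1]$.
This includes rewards in $[0,1]$ and unit-variance Gaussian rewards. The horizon
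$T$, a subsidy factor $\alpha\in[0,1)$ and a nonempty reference set
$\cR\subseteq[K]$ are known. Write
\[
\rho=1-\alpha,\qquad \mu^*=\mu_{i^*}=\max_{j\in\cR}\mu_j,\qquad
\mcs=\rho\mu^*,\qquad a^*=\min\{i:\mu_i\ge\mcs\},
\]
with $i^*\in\cR$. Arms with $\mu_i\ge\mcs$ are \emph{feasible}. The choice
$\cR=[K]$ is the \emph{subsidized best reward} setting of \citet{sinha}, and
$\cR=\{\ell\}$ is the \emph{known reference arm} setting of \citet{pe}. Let
$\Delta_{C,i}=c_i-c_{a^*}$ and $\Delta_{Q,i}=\mcs-\mu_i$, and let $n_i(T)$ count
the pulls of arm $i$. The two regrets are
\[
\CR=\sum_i\Delta_{C,i}^+\,\E[n_i(T)],\qquad
\QR=\sum_i\Delta_{Q,i}^+\,\E[n_i(T)].
\]
Their sum is the \emph{total regret}. Our bounds use the gaps
\[
g=\mu_{a^*}-\mcs,\qquad d=\min_{i<a^*}\Delta_{Q,i},\qquad
\delta_j=\mcs-\rho\mu_j,\qquad g_j=g+\delta_j\quad(j\in\cR),
\]
and the set $J=\{j\in\cR:j>a^*\}$ of high-cost reference arms. Note that
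$\delta_j=\rho\Delta_j$, where $\Delta_j=\mu^*-\mu_j$. If $a^*=1$ then
$d=\infty$, and terms with $d$ in a denominator vanish. The symbols $\lesssim$
and $\gtrsim$ hide universal constants only.

\subsection{Key Contributions}

Our main result, Theorem~\ref{thm:main}, strengthens the regret theorems for PE
and PE-CS \citep[Theorems 3.2 and 3.4]{pe} and the later theorem for COF
\citep{cof}. Every gap in a denominator is increased by a tolerance $\eps$, so
the bound survives ties. In addition, the $\log T/d^2$ reference samples needed
to reject the low-cost arms are paid for once. The earlier bounds pay this
amount for every nearly best arm.

Second, we show that the dependence on $\eps$ is optimal. For $K\ge3$ and
$\sqrt{K\log(eK)/T}\le\eps\le\alpha\rho/32$, the price of worst-case quality
regret of order $\eps T$ is worst-case cost regret of order
\[
\frac{K+\log(T\eps^2)}{\eps^2}.
\]
Hence the minimax total regret is $\Theta(T^{2/3}(K+\log T)^{1/3})$. The
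previous bounds were $\Omega(K^{1/3}T^{2/3})$ and
$O(K^{1/3}T^{2/3}\sqrt{\log T})$ \citep{sinha}.

Third, for fixed distinct costs we show that the minimax total regret is
$(1+o(1))(\kappa T^2\log T)^{1/3}$, with an explicit $\kappa$
(Theorem~\ref{thm:sharp}). A variant of SVE attains this value while keeping
the logarithmic bounds of Theorem~\ref{thm:main}.

\section{Related Work}

\textbf{Bandits with Cost Subsidy:} \citet{sinha} introduced the model. Their
worst-case upper bound is for an explore-then-commit policy whose exploration
does not adapt to the gaps. \citet{pe} proved the first logarithmic bounds.
Their PE-CS identifies the best arm and then compares candidates with it in
order of cost. We borrow the cost ordering and the reuse of samples, and our
selection step is a version of their fixed-threshold rule. \citet{cof} removed
the identification stage, using the fact that any sufficiently good arm can
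refute a candidate, and proved a joint lower bound for such arms. The
alternative instances in our Theorem~\ref{thm:lb} come from these two papers.
The $K/\eps^2$ part of Corollary~\ref{cor:lb} is essentially the argument of
\citet{sinha}. Its logarithmic part is new.

\textbf{Searching and Verifying:} Showing that the largest mean exceeds a level
requires accurate knowledge of one arm, whereas showing the opposite involves
all arms \citep{murphy}. \citet{karnin16} finds an answer at low confidence and
verifies it at high confidence. Our halving routine is a truncated form of
median elimination \citep{evendar}, which \citet{karnin13} use to choose a new
reference arm at each precision. We combine these ideas in the geometric rounds
of \citet{auer}.

\textbf{Simultaneous Guarantees:} In ordinary bandits, one policy can be both
asymptotically optimal and minimax optimal in order \citep{menard,adaucb}.
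Like those policies, SVE uses a bonus derived from MOSS \citep{moss}.
Lemmas~\ref{lem:deficit} and~\ref{lem:length} adapt its standard analysis
\citep[Chapter 9]{book}. Our changes of measure follow \citet{lai} and
\citet{gms}.

\section{Algorithms and Analysis}

\subsection{Lower Bounds at a Finite Horizon}

We first describe the sampling that a worst-case guarantee forces on an
individual instance. Both results are proved in Appendix~\ref{app:lb}.

\begin{theorem}[Instance-dependent lower bounds]\label{thm:lb}
Fix the costs. Suppose that a policy has $\QR\le\eps T$ and $\CR\le C$ on all
unit-variance Gaussian instances. Consider one such instance, and suppose
$|c_i-c_{a^*}|\ge\beta>0$ for all $i\ne a^*$.
\begin{enumerate}
\item[(a)] If $C\le\beta T/2$, $j\in J$ and $\mu_{a^*}+g_j+8\eps\le\rho$, then
\[
\E[n_j(T)]\ge\frac{\rho^2\log(2+g_j/(4\eps))}{(2g_j+8\eps)^2}.
\]
\item[(b)] If $2\eps\le d<\infty$, then
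$\E[n_i(T)]\ge\Delta_{Q,i}^{-2}\log\frac{\beta T}{4C}$ for all $i<a^*$. If also
$\rho\mu_{a^*}\le\mcs-d$, then
\[
\sum_{j\in J}\E[n_j(T)]\ge\frac{\rho^2}{d^2}\log\frac{\beta T}{4C}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-case lower bound]\label{cor:lb}
Let $\cR=[K]$, $K\ge3$ and $0<\eps\le\alpha\rho/32$, and let the costs be
$(0,\frac12,1,\dots,1)$. A policy with worst-case quality regret at most
$\eps T$ has worst-case cost regret
\[
C\gtrsim\min\left\{T,\ \rho^2\,\frac{K+\log_+(T\eps^2)}{\eps^2}\right\},
\qquad \log_+x=\max\{0,\log x\}.
\]
This holds for unit-variance Gaussian rewards and for Bernoulli rewards.
\end{corollary}

The logarithm comes from an asymmetry. Accepting a barely infeasible arm loses
little, but rejecting a barely feasible arm loses a constant per step.
Rejection therefore needs high confidence even when the gap is tiny. With
three prices, the evidence may have to come from an arm that costs more than
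$a^*$.

\subsection{Search--Verify Elimination}

A \emph{tape} is an i.i.d.\ sequence of rewards of one arm. Reading an entry
for the first time takes one pull, and reading it again is free. Distinct tapes
are independent. Each arm has a \emph{selection tape}. Each $j\in\cR$ also has a
\emph{search tape}, whose entries are multiplied by $\rho$.

SVE takes a tolerance $\eps=2^{-R}\ge T^{-1/2}$, with $R\ge0$ an integer. Other
tolerances are rounded up to this form. Put
\[
L(u)=\log(eKTu^2),\quad f(u)=\frac{L(u)}{u^2},\quad s_r=2^{-r},\quad
m_r=\lceil8f(s_r)\rceil,\quad b_M(n)=\sqrt{\frac{8\log_+(M/n)}{n}}.
\]

\begin{func}[$\mathrm{Test}(x,M,m)$]
Read entries $n=1,\dots,m$ of a tape. Stop and \emph{fail} as soon as the mean
of the first $n$ entries is less than $x-b_M(n)$. If this never happens,
\emph{pass}.
\end{func}

\begin{func}[$\mathrm{Halve}(S,s)$]
For $l=0,1,\dots$ do the following. If $|S|=1$, return its element. Otherwise
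take $\lceil(3/2)^l/s^2\rceil$ fresh samples of each arm in $S$. If
$(3/2)^l\ge\log(eK)$, return the arm with the largest sample mean. If not, keep
the $\lceil|S|/2\rceil$ arms with the largest sample means.
\end{func}

\begin{algo}[SVE]
Start with the \emph{leader} $I_0=1$. For $r=0,\dots,R$, run the following
round. If it ends before Step 5, set $I_{r+1}=I_r$.
\begin{enumerate}
\item \emph{Estimate.} Take $m_r$ fresh samples of $I_r$. Let $x_r$ be their
mean plus $2s_r$.
\item \emph{Search.} Let $S_r$ be the set of $j\in\cR$ whose search tape passes
$\mathrm{Test}(x_r,4^r,4^r)$. If $S_r=\emptyset$, end the round.
\item \emph{Choose a witness.} Set $w_r=\mathrm{Halve}(S_r,s_r)$.
\item \emph{Verify.} Run $\mathrm{Test}(x_r,4^r,m_r)$ on a fresh tape of $w_r$,
with entries multiplied by $\rho$. If it fails, end the round. Otherwise let
$Y_r$ be the mean of the $m_r$ entries, and set $\lambda_r=Y_r-2s_r$.
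\item \emph{Select.} Run $\mathrm{Test}(\lambda_r,KT,m_r)$ on the selection
tapes of arms $1,2,\dots$ until one passes. That arm is $I_{r+1}$. If none
passes, set $I_{r+1}=w_r$.
\end{enumerate}
After round $R$, pull $I_{R+1}$. Stop whenever $T$ pulls have been made.
\end{algo}

For nonnegative weights $\omega=(\omega_j)_{j>a^*}$, let
$\bar\omega=\max_{j>a^*}\omega_j$ (zero if $a^*=K$). With
$\gamma=\min\{g,d\}+\eps$, define
\begin{align*}
\Psi(\omega)={}&
\underbrace{\sum_{j\in J}\omega_j\frac{\log(e+g_j/\eps)}{(g_j+\eps)^2}}
_{\text{checking that $a^*$ is feasible}}
+\underbrace{\min\Big\{\bar\omega f(d+\eps),\ \sum_{j\in J}\omega_jf(\delta_j+d+\eps)\Big\}}
_{\text{verifying witnesses against low-cost arms}}\\
&+\underbrace{\sum_{j\in J}\omega_j\frac{\log(eK+\delta_j/\gamma)}{(\delta_j+\gamma)^2}}
_{\text{finding witnesses}}
+\underbrace{\frac{\bar\omega}{K^2T(g+\eps)^4}}_{\text{rejecting $a^*$ by mistake}}.
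\end{align*}

\begin{theorem}[Upper bounds on cost and quality regret for SVE]\label{thm:main}
For every reference set, instance and horizon, SVE satisfies
\begin{align}
\CR&\lesssim\Psi(\Delta_C^+),\label{eq:cost}\\
\QR&\lesssim
\underbrace{\sum_{i<a^*}\Delta_{Q,i}\,f(\Delta_{Q,i}+\eps)}_{\text{rejecting low-cost arms}}
+\underbrace{\frac{T\eps^4}{(d+\eps)^3}}_{\text{accepting a low-cost arm}}
+\ \Psi(\Delta_Q^+).\label{eq:qual}
\end{align}
It also satisfies the gap-free bounds
\begin{equation}\label{eq:free}
\CR\lesssim\frac{|\cR|+L(\eps)}{\eps^2},\qquad
\QR\lesssim T\eps+\frac{KL(\eps)}{\eps}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sve}. Its main step shows that the leader's
quality gap in round $r$ is of order $s_r$, with a fourth-power tail and no
dependence on $K$.

Fix an instance with $g>0$ and take $T^{-1/2}\le\eps\le T^{-1/4}$. The last two
terms of $\Psi$ and the middle term of \eqref{eq:qual} then stay bounded as $T$
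grows, and the other terms are $O(\log T)$. For fixed $\alpha$, the first term
of $\Psi$ matches Theorem~\ref{thm:lb}(a) arm by arm, including the argument
of the logarithm. The second term of $\Psi$ and the first term of
\eqref{eq:qual} correspond to part (b).

\begin{corollary}[Comparison with PE, PE-CS and COF]\label{cor:compare}
Let $\alpha\le\frac12$ and $T\eps^4\le16d^2$. Each of \eqref{eq:cost} and
\eqref{eq:qual} is at most a universal constant times the corresponding bound
\begin{enumerate}
\item[(a)] for PE or PE-CS, provided $T\Delta^2\ge K$ for the reward gaps
$\Delta$ in the denominators of those bounds;
\item[(b)] for COF, provided $T\ge\max\{K,g^{-4}\}$.
\end{enumerate}
For larger $\alpha$ the same holds with an extra factor $\rho^{-2}$.
\end{corollary}

In case (a), the condition $T\eps^4\le16d^2$ is automatic when
$\eps<2T^{-1/2}$. On a fixed instance, it also holds for all large $T$ under
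the minimax tuning below.

\subsection{Optimal Worst-Case Regret}

\begin{corollary}[Cost--quality frontier and minimax rate]\label{cor:minimax}
Let $\cR=[K]$, $K\ge3$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $T\eps^2\ge K\log(eK)$, then on every instance SVE has
$\QR\lesssim\eps T$ and $\CR\lesssim(K+\log(T\eps^2))/\eps^2$. For
$\eps\le\alpha\rho/32$ this matches Corollary~\ref{cor:lb}, up to constants
and the factor $\rho^2$.
\item[(b)] If $T\ge K\log^3(eK)$, the minimax total regret, in the worst case
over cost vectors, is
\[
\Theta\big(T^{2/3}(K+\log T)^{1/3}\big),
\]
with constants depending only on $\alpha$. SVE attains it with
$\eps=((K+\log T)/T)^{1/3}$.
\end{enumerate}
\end{corollary}

When $K$ is fixed the logarithm dominates, and we can compute the constant.
Consider the recursion
\begin{equation}\label{eq:rec}
z_1(u)=1,\qquad z_{k+1}(u)=1-\frac1{u\,z_k(u)^2}.
\end{equation}
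Let $u_1=1$. For $m\ge2$, let $u_m$ be the unique $u>u_{m-1}$ with
$z_{m+1}(u)=0$. Appendix~\ref{app:sharp} shows that these numbers exist and
that $1=u_1<u_2=\frac{3+\sqrt5}2<u_3<\dots<\frac{27}4$.

\begin{theorem}[Exact minimax constant]\label{thm:sharp}
Fix $K\ge3$, $\alpha\in(0,1)$, costs $c_1<\dots<c_K$, and a reference set
containing arm $K$. Put
\[
\kappa=\frac23(1-\alpha)^2\max_{1\le m\le K-2}u_m\,(c_K-c_{m+1}),\qquad
V_T=(\kappa T^2\log T)^{1/3}.
\]
Over unit-variance Gaussian instances $\nu$ and all policies $\pi$,
\[
\inf_\pi\sup_\nu\ (\CR+\QR)=(1+o(1))V_T\qquad(T\to\infty).
\]
The policy $\mathrm{SVE}^+$ of Appendix~\ref{app:sharp} attains the upper bound
uniformly over all $1$-subgaussian instances. On each fixed instance with
$g>0$, it also satisfies \eqref{eq:cost} and \eqref{eq:qual} with
$\eps=T^{-1/3}$, up to an additive $o(1)$.
\end{theorem}

In the hardest instance, $m$ low-cost arms have quality gaps proportional to
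$z_1>\dots>z_m$. Rejecting the first $k$ of them has a cost proportional to
$z_k^{-2}$, and accepting the next one has a quality loss proportional to
$z_{k+1}$. Recursion \eqref{eq:rec} makes every choice of $k$ equally bad.

\section{Examples and Limitations}

We illustrate the bounds analytically and report no simulations. Take
$\cR=[K]$, $K\ge3$, $\alpha=\frac12$ and costs $(0,\frac12,1,\dots,1)$.

\textbf{Many nearly best arms:} Let the means be
$(\frac14-d,\frac38,\frac12,\frac12-d,\dots,\frac12-d)$, with
$0<d\le1/(16\sqrt K)$. The coefficient of $\log T$ in the cost bounds for PE-CS
and COF is $\Omega(K/d^2)$. Here $g=\frac18$, so the coefficient in
\eqref{eq:cost} is $O(K+d^{-2})=O(d^{-2})$. By Theorem~\ref{thm:lb}(b), this
order is necessary for any policy whose worst-case total regret is $O(T^a)$
for some $a<1$.

\textbf{An arm on the threshold:} Change the first mean to $\frac14$. Then
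$g=0$ and the earlier cost bounds are infinite. With $\eps=T^{-1/3}$ and $K$
fixed, \eqref{eq:cost} gives $O(T^{2/3})$.

\textbf{Limitations:} The universal constants in Theorem~\ref{thm:main} are not
optimized. SVE ignores prices when it chooses a witness, so we do not claim an
optimal coefficient of $\log T$ on every instance. Corollary~\ref{cor:minimax}(a)
does not cover quality budgets below $\sqrt{KT\log(eK)}$.

\appendix

\section{Preliminaries}

We use the following maximal inequality \citep[Theorem 9.2]{book}. If
$\Sigma_n$ are the partial sums of independent centered $1$-subgaussian
variables, then for $y>0$,
\begin{equation}\label{eq:max}
\Pr\Big(\max_{n\le N}\Sigma_n\ge y\Big)\le e^{-y^2/(2N)}.
\end{equation}

\begin{definition}[Size]
A nonnegative random variable $W$ has \emph{size $s$} if
$\Pr(W>u)\lesssim(s/u)^4$ for all $u>0$.
\end{definition}

A sum of a bounded number of variables of size $s$ has size $s$, whatever their
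dependence. The absolute error of a mean of $n\ge s^{-2}$ samples has size $s$.
Since $s_r\ge\eps$, a variable $W$ of size $s_r$ satisfies, for all $u\ge0$,
\begin{equation}\label{eq:p}
\Pr(W\ge u/2)\lesssim p_r(u):=\min\{1,(s_r/(u+\eps))^4\}.
\end{equation}

On $[T^{-1/2},\infty)$ we have $L\ge\log(eK)\ge1$. On this range $f$ is therefore
nonincreasing, and
\begin{equation}\label{eq:f}
f(s)\ge\tfrac32f(2s),\qquad f(s)\le(u/s)^2f(u)\quad\text{for }s\le u.
\end{equation}
The function $s\mapsto s^{-2}$ has the same three properties.

\begin{lemma}[Summing over rounds]\label{lem:sum}
Let $\phi=f$ or $\phi(s)=s^{-2}$. For $u\ge0$,
\[
\sum_{r=0}^R\phi(s_r)p_r(u)\le\sum_{r=0}^R\phi(s_r)p_r(u)^{3/4}\lesssim\phi(u+\eps).
\]
\end{lemma}
\begin{proof}
The terms with $s_r\ge u+\eps$ grow geometrically and are at most
$\phi(u+\eps)$. Each other term of the middle sum is at most
$\phi(u+\eps)s_r/(u+\eps)$ by \eqref{eq:f}, and these bounds decay geometrically.
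\end{proof}

In the next two lemmas, a tape has mean $v$ and running means $\hat v(n)$.

\begin{lemma}[Deficit of a tape]\label{lem:deficit}
The \emph{$M$-deficit} $Z=\sup_{n\ge1}(v-\hat v(n)-b_M(n))^+$ has size
$M^{-1/2}$. If $\mathrm{Test}(x,M,m)$ fails, then $x>v-Z$.
\end{lemma}
\begin{proof}
The second claim follows from the definition. Suppose that
$v-\hat v(n)-b_M(n)>u$ for some $n\in[2^k,2^{k+1})$. Then
\[
n(v-\hat v(n))\ge\sqrt{8\cdot2^k\log_+(M/2^{k+1})}+2^ku.
\]
By \eqref{eq:max}, this has probability at most $(2^{k+1}/M)^2e^{-2^ku^2/4}$.
Summing over $k\ge0$ gives $\Pr(Z>u)\lesssim M^{-2}u^{-4}$.
\end{proof}

\begin{lemma}[Number of entries read]\label{lem:length}
Suppose a tape undergoes tests $\mathrm{Test}(y_r,M_r,N_r)$ with $M_r\le M$. The
set of tests, their parameters and $M$ may be random and may depend on the
tape. For fixed $u\in(0,1]$, the expected number of distinct entries read is
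\[
\lesssim\frac{\log(e+u^2\E M)}{u^2}+\E\sum_rN_r\mathbf 1\{y_r<v+u\}.
\]
\end{lemma}
\begin{proof}
The second term covers the tests with $y_r<v+u$. Put
$n_0=32u^{-2}\log(e+Mu^2)$, so that $b_M(n)\le u/2$ for $n\ge n_0$. Any other
test continues past entry $n$ only if $n<n_0$ or $\hat v(n)\ge v+u/2$. Together
these tests read at most $1+n_0+\#\{n:\hat v(n)\ge v+u/2\}$ entries. The last
count has mean at most $\sum_{n\ge1}e^{-nu^2/8}\le8/u^2$. Apply Jensen's
inequality to $\E n_0$.
\end{proof}

\begin{lemma}[Halving]\label{lem:halve}
For $s\le1$, $\mathrm{Halve}(S,s)$ makes $\lesssim|S|/s^2$ pulls in total and
$\lesssim\log(eK)/s^2$ pulls of any one arm. If it returns $w$, then
$\max_{j\in S}\mu_j-\mu_w$ has size $s$.
\end{lemma}
\begin{proof}
If stage $l$ takes samples, it has $\lceil|S|/2^l\rceil\le2|S|/2^l$ arms. Both
counts follow by summing geometric series.

Let $n$ be the sample size of stage $l$, and let $H_l$ be the drop in the best
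surviving mean during that stage. Suppose $H_l>u$ in a halving stage. Then
either the best arm was underestimated by at least $u/2$, or every retained arm
was overestimated by at least $u/2$. At least half of the arms are retained, so
Markov's inequality gives $\Pr(H_l>u)\le3e^{-nu^2/8}$. Thus
$\|H_l\|_4\lesssim s(2/3)^{l/2}$.

In a stage with $(3/2)^l\ge\log(eK)$, a union bound gives
$\Pr(H_l>u)\le Ke^{-nu^2/8}\le e^{-u^2/(8s^2)}$ for $u^2\ge8s^2$. Thus
$\|H_l\|_4\lesssim s$ for this last stage. Minkowski's inequality gives
$\|\sum_lH_l\|_4\lesssim s$, and Markov's inequality finishes the proof.
\end{proof}

\section{Lower Bounds for MAB-CS}\label{app:lb}

Let $p$ and $p'$ be the expected fractions of time spent in a fixed set of arms
under instances $\nu$ and $\nu'$. The fundamental inequality of \citet{gms}
states that $\sum_i\E_\nu[n_i(T)]\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}(p,p')$,
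where $\mathrm{kl}$ is the Bernoulli divergence. Also
$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. For unit-variance Gaussians and
$p\ge\frac12$, it follows that
\begin{equation}\label{eq:info}
\sum_i\E_\nu[n_i(T)](\mu_i-\mu_i')^2\ge\log\frac1{4p'}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(a) Put $u=g_j+8\eps$ and raise $\mu_j$ to $(\mu_{a^*}+u)/\rho\le1$. This is a
change of $(g_j+u)/\rho$. Consider the arms $\{1,\dots,a^*\}$. The cost guarantee
gives $p\ge1-C/(\beta T)\ge\frac12$. In $\nu'$ each of these arms has quality
gap at least $u$, so $p'\le\eps/u$. Apply \eqref{eq:info}.

(b) Consider the arms $\{a^*,\dots,K\}$. The quality guarantee gives
$p\ge1-\eps/d\ge\frac12$. If some arm below $a^*$ is feasible in $\nu'$, the cost
guarantee gives $p'\le C/(\beta T)$. For the first claim, obtain $\nu'$ by
raising $\mu_i$ to $\mcs$, which leaves the threshold unchanged.

For the second claim, lower every reference mean that exceeds $(\mcs-d)/\rho$
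to that value. By assumption only arms in $J$ change, and each changes by at
most $d/\rho$. The low-cost arm with mean $\mcs-d$ becomes feasible. In both
cases \eqref{eq:info} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
We may assume $C\le T/4$. Take $\beta=\frac12$. For the means
$(\frac\rho2,\frac\rho2,\frac12,\dots,\frac12)$ we have $a^*=1$ and $g_j=0$ for
$j\ge3$. Part (a) gives $C\ge(K-2)\rho^2\log2/(64\eps^2)$.

Now lower the first mean by $2\eps$. Then $a^*=2$ and $d=2\eps$. Also
$\rho\mu_2\le\mcs-d$, because $\eps\le\alpha\rho/4$. Each arm in $J$ has cost gap
$\frac12$, so part (b) gives
\[
C\ge\frac{\rho^2}{8\eps^2}\log\frac T{8C}.
\]
Suppose $y=T\eps^2\ge1$. If $C\le T/(8\sqrt y)$, this yields
$C\ge\rho^2\log y/(16\eps^2)$. Otherwise
$C\ge\sqrt y/(8\eps^2)\ge\log y/(8\eps^2)$. Combining the two instances proves
the Gaussian claim.

Each arm perturbed in these arguments moves from $\frac12$ by some
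$x\le\frac14$, and $\mathrm{kl}(\frac12,\frac12\pm x)\le3x^2$. The Bernoulli
case therefore loses at most a factor of six.
\end{proof}

\section{Analysis for SVE}\label{app:sve}

\subsection{Definitions and Setup}

We let all rounds finish, even if time $T$ has passed. This can only increase
the sample counts. Write $q_i=\Delta_{Q,i}^+$ and $v_j=\rho\mu_j$. The following
variables are defined whether or not the relevant tape entries are read. Those
involving $w_r$ are zero when $S_r=\emptyset$.
\begin{center}
\begin{tabular}{|c|l|}
\hline
$\xi_r$ & error of the mean in Step 1, so that $x_r=\mu_{I_r}+\xi_r+2s_r$\\
$N_{j,r}$ & absolute error of the mean of the first $4^r$ search entries of $j$\\
$Z_r$ & $4^r$-deficit of the search tape of $i^*$\\
$G_r$ & $\max_{j\in S_r}v_j-v_{w_r}$\\
$E_r$ & $4^r$-deficit of the tape in Step 4\\
$\zeta_r$ & error of the mean of the first $m_r$ entries of that tape\\
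$A_r$ & largest absolute error, over all arms, of the mean of $m_r$ selection entries\\
\hline
\end{tabular}
\end{center}
The absolute value of each has size $s_r$. For $Z_r$, $E_r$ and $G_r$, use
Lemmas~\ref{lem:deficit} and~\ref{lem:halve}, conditioning on the past when the
samples are fresh. For $A_r$, use a union bound and $m_r\ge8\log(eK)/s_r^2$. We
also note that $b_{4^r}(n)=0$ for $n\ge4^r$, that $b_{KT}(m_r)\le s_r$, and that
$4^r\le m_r\le9f(s_r)$.

\begin{lemma}[Quality of the leader]\label{lem:leader}
For $0\le r\le R+1$, the variable $q_{I_r}$ has size $s_r$. For $r\le R$, put
$W_r=Z_r+G_r+E_r$. If round $r$ reaches Step 5, then
$\lambda_r\ge\mcs-W_r-2s_r$.
\end{lemma}
\begin{proof}
We have $q_{I_0}\le1$. We claim that $x_r\ge\mcs-W_r$ if round $r$ ends before
Step 5, and that $Y_r\ge\mcs-W_r$ otherwise.

If $i^*\notin S_r$, then $x_r>\mcs-Z_r$. A passed verification has $Y_r\ge x_r$,
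so the claim holds in this case. If $i^*\in S_r$, then $v_{w_r}=\mcs-G_r$. A
failed verification gives $x_r>v_{w_r}-E_r$, and a passed one gives
$Y_r\ge v_{w_r}-E_r$. This proves the claim and the bound on $\lambda_r$.

There are three ways to obtain the next leader.
\begin{itemize}
\item The round ends before Step 5. Then $q_{I_{r+1}}\le W_r+|\xi_r|+2s_r$.
\item An arm passes Step 5. The check at $n=m_r$ gives
$\mu_{I_{r+1}}+A_r+s_r\ge\lambda_r$, so $q_{I_{r+1}}\le W_r+A_r+3s_r$.
\item No arm passes. Then $\mu_{I_{r+1}}\ge v_{w_r}=Y_r-\zeta_r$, so
$q_{I_{r+1}}\le W_r+|\zeta_r|$.
\end{itemize}
The sum of these three bounds has size $s_r=2s_{r+1}$. None of them involves
$q_{I_r}$, so the constant does not grow with $r$.
\end{proof}

Put $P_r=q_{I_r}+|\xi_r|$. This variable has size $s_r$, and
\begin{equation}\label{eq:level}
x_r\ge\mcs-P_r.
\end{equation}

\begin{lemma}[Leaders and survivors]\label{lem:survive}
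For $r\le R$, we have $\Pr(I_r=i)\lesssim p_r(q_i)$ and
$\Pr(I_r<a^*)\lesssim p_r(d)$. For $j\in\cR$,
\begin{gather*}
\Pr(j\in S_r)\lesssim p_r(\delta_j),\qquad
\Pr(j\in S_r,\,I_r=a^*)\lesssim p_r(g_j),\\
\Pr(j\in S_r,\,I_r<a^*)\lesssim p_r(\delta_j+d).
\end{gather*}
\end{lemma}
\begin{proof}
The first two bounds follow from Lemma~\ref{lem:leader} and \eqref{eq:p}. If
$j\in S_r$, then $v_j+N_{j,r}\ge x_r$, so $\delta_j\le P_r+N_{j,r}$. If also
$I_r=a^*$, then $g_j\le|\xi_r|+N_{j,r}$. If instead $I_r<a^*$, then $d\le P_r$,
so $\delta_j+d\le2P_r+N_{j,r}$. Apply \eqref{eq:p} in each case.
\end{proof}

\begin{lemma}[Rejection of $a^*$]\label{lem:F}
Let $F$ be the event that $a^*$ fails a test in Step 5 of some round. Then
$\Pr(F)\lesssim(KT(g+\eps)^2)^{-2}$.
\end{lemma}
\begin{proof}
Let $D=\max_r(\zeta_r-s_r)^+$, and let $Z$ be the $KT$-deficit of the selection
tape of $a^*$. Since $v_{w_r}\le\mcs$ and $s_r\ge\eps$, every $\lambda_r$ is at
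most $\mcs+D-\eps$. Hence $F$ implies $Z+D>g+\eps$. By
Lemma~\ref{lem:deficit}, it suffices to show that $D$ has size $(KT)^{-1/2}$.

Fix $u>0$ and put $t_r=1+u/s_r$. Because $L(s_r)\ge1$, the product
$t_r^2L(s_r)$ is at least $t_r^2$ and at least $L(t_rs_r)=L(s_r+u)$. Therefore
\[
\Pr(D>u)\le\sum_re^{-4t_r^2L(s_r)}
\le\frac1{(KT)^2}\sum_r\frac{e^{-2t_r^2}}{(s_r+u)^4}
\lesssim\frac1{(KT)^2u^4}.
\]
In the last step, the terms with $s_r\ge u$ are bounded by a geometric series,
and $\sum_{r:s_r<u}e^{-2(u/s_r)^2}\lesssim1$.
\end{proof}

\subsection{Bounding Samples of Infeasible Arms}

\begin{lemma}\label{lem:low}
If $q_i>0$, the expected number of pulls of arm $i$ in rounds $0,\dots,R$ is
$\lesssim f(q_i+\eps)$.
\end{lemma}
\begin{proof}
In round $r$, Step 1 pulls arm $i$ only if $I_r=i$, and Steps 3 and 4 pull it
only if $i\in S_r$. Each of these steps pulls it $\lesssim f(s_r)$ times. For
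$i\in\cR$ we have $\delta_i\ge q_i$. Lemmas~\ref{lem:survive}
and~\ref{lem:sum} bound the contribution of these steps as required.

If $q_i<\eps$, Steps 2 and 5 read at most $4^R+m_R\lesssim f(q_i+\eps)$ entries
of arm $i$ in total. Otherwise, apply Lemma~\ref{lem:length} to its search and
selection tapes, with $u=q_i/2$ and $M=KT$. Both tapes have mean at most
$\mcs-q_i$. By \eqref{eq:level} and Lemma~\ref{lem:leader}, a test in round $r$
has level below $\mcs-q_i/2$ with probability $\lesssim p_r(q_i)$. The expected
number of entries read is thus
\[
\lesssim\frac{\log(e+KTq_i^2)}{q_i^2}+\sum_rf(s_r)p_r(q_i)\lesssim f(q_i+\eps).
\qedhere
\]
\end{proof}

\subsection{Bounding Samples of High-Cost Arms}

\begin{lemma}\label{lem:high}
For all nonnegative weights,
$\sum_{j>a^*}\omega_j\E[n_j(T)]\lesssim\Psi(\omega)$.
\end{lemma}
\begin{proof}
The event $F$ contributes at most $\bar\omega T\Pr(F)$, which gives the fourth
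term of $\Psi$. Outside $F$, every leader is at most $a^*$, and Step 5 never
goes beyond $a^*$. It remains to count pulls of arms $j\in J$ in Steps 2--4 of
rounds with $I_r\le a^*$. We do so without conditioning on $F^c$.

\emph{Step 2 with $I_r=a^*$.} At most $\eps^{-2}$ entries are read, which
suffices if $g_j<\eps$. Otherwise use $x_r\ge v_j+g_j-|\xi_r|$ in
Lemma~\ref{lem:length}, with $u=g_j/2$ and $M=\eps^{-2}$. The sum in that lemma
is $\lesssim\sum_r4^rp_r(g_j)\lesssim(g_j+\eps)^{-2}$. In both cases the expected
count is
\[
\lesssim\frac{\log(e+g_j/\eps)}{(g_j+\eps)^2}.
\]
This gives the first term of $\Psi$.

\emph{Step 2 with $I_r<a^*$.} Assume $a^*>1$ and let $M=\max\{4^r:I_r<a^*\}$,
where $r\le R$. Then $\E M\lesssim\sum_r4^rp_r(d)\lesssim(d+\eps)^{-2}$. At most
$M$ entries are read, which suffices if $\delta_j<d+\eps$. Otherwise use
\eqref{eq:level} in Lemma~\ref{lem:length}, with $u=\delta_j/2$. The sum in that
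lemma is $\lesssim\sum_r4^rp_r(\delta_j)\lesssim\delta_j^{-2}$. In both cases the
expected count is
\[
\lesssim\frac{\log(e+\delta_j/(d+\eps))}{(\delta_j+d+\eps)^2}.
\]
Since $\gamma\le d+\eps$, the third term of $\Psi$ covers this.

\emph{Step 3.} By Lemmas~\ref{lem:halve}, \ref{lem:survive} and~\ref{lem:sum},
the expected count is
\[
\lesssim\log(eK)\sum_r4^r\big(p_r(g_j)+p_r(\delta_j+d)\big)
\lesssim\frac{\log(eK)}{(\delta_j+\gamma)^2}.
\]
The third term covers this too.

\emph{Step 4 with $I_r<a^*$.} Only one arm is verified per round. The expected
count over all arms is therefore $\lesssim\sum_rm_rp_r(d)\lesssim f(d+\eps)$.
The expected count for arm $j$ alone is
$\lesssim\sum_rm_rp_r(\delta_j+d)\lesssim f(\delta_j+d+\eps)$. These two bounds
give the second term of $\Psi$.

\emph{Step 4 with $I_r=a^*$.} Let $B_r=\{j\in S_r,\,I_r=a^*\}$. If
$\xi_r\ge-s_r$, then $x_r\ge\mu_{a^*}+s_r\ge v_{w_r}+s_r$. The tape is fresh, so
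Lemma~\ref{lem:length} with $u=s_r$ and $M=4^r$ bounds the conditional expected
length of the test by $O(4^r)$. If $\xi_r<-s_r$, the length is at most $m_r$, and
\[
m_r\Pr(B_r,\,\xi_r<-s_r)\le m_r\Pr(\xi_r<-s_r)^{1/4}\Pr(B_r)^{3/4}
\lesssim m_re^{-L(s_r)}p_r(g_j)^{3/4}\lesssim4^rp_r(g_j)^{3/4}.
\]
The expected count is thus
$\lesssim\sum_r4^rp_r(g_j)^{3/4}\lesssim(g_j+\eps)^{-2}$. The first term of
$\Psi$ covers it.
\end{proof}

\subsection{Regret Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:high} gives \eqref{eq:cost} and the last term of \eqref{eq:qual}.
Lemma~\ref{lem:low} gives the first term of \eqref{eq:qual}. After the last
round, low-cost arms contribute at most $T\E[q\mathbf 1\{q\ge d\}]$, where
$q=q_{I_{R+1}}$ has size $\eps$. We have $\E q\lesssim\eps$, and for
$\eps\le d<\infty$,
\[
\E[q\mathbf 1\{q\ge d\}]=d\Pr(q\ge d)+\int_d^\infty\Pr(q>u)\,du\lesssim\eps^4/d^3.
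\]
This proves \eqref{eq:qual}.

Outside $F$, only Steps 2--4 incur cost regret. By Lemma~\ref{lem:halve}, they
always make $\lesssim\sum_r(|\cR|4^r+m_r)\lesssim(|\cR|+L(\eps))/\eps^2$ pulls.
Also $T\Pr(F)\lesssim1/(T\eps^4)\le\eps^{-2}$. This gives the cost bound in
\eqref{eq:free}.

Finally, Lemma~\ref{lem:low} applies to every infeasible arm, whatever its cost.
Since $L(t\eps)\le2tL(\eps)$ for $t\ge1$, we have
$q_if(q_i+\eps)\le2L(\eps)/\eps$. Summing over arms and adding
$T\E q\lesssim T\eps$ gives the quality bound in \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Since $\gamma\ge\eps\ge T^{-1/2}$, we have $\log(e+g_j/\eps)\le L(g_j+\eps)$ and
$\log(eK+\delta_j/\gamma)\le L(\delta_j+\gamma)$. Hence
\begin{equation}\label{eq:simple}
\Psi(\omega)\le3\sum_{j\in J}\omega_jf(\delta_j+\gamma)+\frac{\bar\omega}{T(g+\eps)^4}.
\end{equation}
The middle term of \eqref{eq:qual} is at most $16/d$.

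(a) For $\omega=\Delta_C^+$ and $\omega=\Delta_Q^+$, the respective bounds of
\citet{pe} contain constant multiples of
\[
\frac{\bar\omega}{g^2},\qquad
\omega_{i^*}\max_{i\le a^*}\frac{\log(T\Delta_{Q,i}^2)}{\Delta_{Q,i}^2},\qquad
\sum_{j\in J\setminus\{i^*\}}\omega_j\frac{\log(T\Delta_j^2)}{\Delta_j^2}.
\]
Their quality bounds also contain
$\sum_{i<a^*}\log(T\Delta_{Q,i}^2)/\Delta_{Q,i}$. When $T\Delta^2\ge K$, we have
$L(\Delta)\lesssim\log(T\Delta^2)$, so this sum covers the first two terms of
\eqref{eq:qual}. In \eqref{eq:simple}, use $f(\gamma)\le f(\min\{g,d\})$ for
$j=i^*$ and $f(\delta_j+\gamma)\le\rho^{-2}f(\Delta_j)$ for the other arms. The
last term is at most $\bar\omega/g^2$.

(b) The bounds of \citet{cof} contain
$\sum_{j>a^*}\omega_j(\max\{\gamma_j^\dagger,\gamma_j^{a^*}\}+K)$, and their
quality bound also contains $\sum_{i<a^*}16\log T/\Delta_{Q,i}$. Here
\[
\gamma_j^{a^*}=\frac{16\log T}{g_j^2},\qquad
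\gamma_j^\dagger=\min\left\{\frac{(3\sqrt A+1)^2\log T}{\sum_{l=1}^Ad_l^2},\
\frac{16\log T}{\Delta_j^2}\right\},
\]
for some $A\ge1$ and gaps $d_l\in(0,d]$. Thus
$\gamma_j^\dagger\ge9\log T/(\Delta_j+d)^2$. For $T\ge K$, it follows that
$f(\delta_j+\gamma)\lesssim\rho^{-2}\max\{\gamma_j^\dagger,\gamma_j^{a^*}\}$, and
that the first two terms of \eqref{eq:qual} are
$\lesssim\sum_{i<a^*}\log T/\Delta_{Q,i}$. For $T\ge g^{-4}$, the last term of
\eqref{eq:simple} is at most $\bar\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put $y=T\eps^2$. If $y\ge K\log(eK)$, then
$KL(\eps)=K\log(eK^2)+K\log(y/K)\le3y$. Part (a) now follows from
\eqref{eq:free}.

For (b), put $\eps_0=((K+\log T)/T)^{1/3}$. The assumption gives $\eps_0\le1$
and $T\eps_0^2\ge K\log(eK)$. By (a), SVE has total regret $\lesssim T\eps_0$.
For the lower bound, take $\eps=\alpha\rho\eps_0/32$. Either a policy has
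worst-case quality regret above $\eps T$, or Corollary~\ref{cor:lb} applies.
Since $\log(T\eps^2)\ge\frac13\log T-2\log\frac{32}{\alpha\rho}$, we have
$K+\log_+(T\eps^2)=\Omega_\alpha(K+\log T)$. In both cases the worst-case total
regret is $\Omega_\alpha(T\eps_0)$.
\end{proof}

\section{Algorithms and Analysis for the Exact Minimax Constant}\label{app:sharp}

In this appendix, asymptotic notation may depend on $K$, $\alpha$ and the costs.
It is uniform over reward distributions unless an instance has been fixed.

\subsection{Definitions and Setup}

On $[u_1,\infty)$, the function $z_2(u)=1-1/u$ is continuous and increases
strictly from $0$ towards $1$. Suppose $z_{m+1}$ has these properties on
$[u_m,\infty)$. Then $uz_{m+1}(u)^2$ increases strictly from $0$ to $\infty$, so it
equals $1$ at a unique $u_{m+1}>u_m$. The function $z_{m+2}$ then has the same
properties on $[u_{m+1},\infty)$. By induction, all $u_m$ are well defined. The
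equation for $u_2$ is $(u-1)^2=u$. If $u\ge27/4$, induction gives $z_k(u)\ge2/3$
for all $k$, so $u_m<27/4$.

Given $m\ge1$, write $z_k=z_k(u_m)$ and $z_0=\infty$. The map in \eqref{eq:rec}
is increasing on $(0,\infty)$, so $1=z_1>\dots>z_m>z_{m+1}=0$. Moreover,
\begin{equation}\label{eq:balance}
\frac1{u_mz_k^2}+z_{k+1}=1\qquad(0\le k\le m).
\end{equation}
Put $h=V_T/T$ and $B=\frac23\rho^2\log T$. The definition of $V_T$ gives
\begin{equation}\label{eq:V}
V_T=\frac{\kappa\log T}{h^2},\qquad
\frac{(c_K-c_{m+1})B}{h^2}\le\frac{V_T}{u_m}\quad(1\le m\le K-1),
\end{equation}
with equality for an $m$ that attains the maximum in $\kappa$.

\subsection{Lower Bound}

\begin{lemma}\label{lem:sharplb}
The Gaussian minimax total regret is at least $(1-o(1))V_T$.
\end{lemma}
\begin{proof}
It suffices to consider policies with worst-case total regret at most $V_T$.
Let $m\le K-2$ attain the maximum in $\kappa$. For large $T$, define $\nu$ by
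\[
\mu_k=\tfrac\rho2-z_kh\quad(k\le m),\qquad
\mu_k=\tfrac\rho2\quad(m<k<K),\qquad \mu_K=\tfrac12.
\]
Its optimal arm is $m+1$. For $1\le k\le m$, obtain $\nu^k$ by lowering $\mu_K$
by $z_kh/\rho$. Since $\alpha>0$, arm $K$ still has the largest mean for large
$T$. The optimal arm of $\nu^k$ is therefore $k$.

Fix $\eta\in(0,1)$. Let $U_k=\sum_{i>k}n_i(T)$ and
$\bar n_k=(1-\eta)B/(z_kh)^2$, and define
\[
H_k=\{U_k\ge\eta T,\ n_K(T)\le\bar n_k\}.
\]
Markov's inequality and the regret bound under $\nu^k$ give
\[
\Pr\nolimits_{\nu^k}(H_k)\le\frac{V_T}{\eta T(c_{k+1}-c_k)}=T^{-1/3+o(1)}.
\]
Let $\Lambda_n$ be the log-likelihood ratio of $\nu$ to $\nu^k$ for the first $n$
rewards of arm $K$. Under $\nu$, its increments have mean
$a=(z_kh)^2/(2\rho^2)$ and variance $2a$, and $a\bar n_k=\frac{1-\eta}3\log T$.
Kolmogorov's inequality gives
\[
\Pr\nolimits_\nu\Big(\max_{n\le\bar n_k}\Lambda_n>\tfrac{1-\eta/2}3\log T\Big)
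\le\frac{24}{\eta^2\log T}.
\]
The log-likelihood ratio of the whole history is $\Lambda_{n_K(T)}$. Hence
\[
\Pr\nolimits_\nu(H_k)\le o(1)+T^{(1-\eta/2)/3}\Pr\nolimits_{\nu^k}(H_k)=o(1).
\]

Suppose that none of $H_1,\dots,H_m$ occurs. Let $k$ be the largest index in
$\{0,\dots,m\}$ with $U_k\ge\eta T$. If $k\ge1$, then $n_K(T)>\bar n_k$. By the
equality case of \eqref{eq:V}, the realized cost regret is at least
$(1-\eta)V_T/(u_mz_k^2)$. If $k<m$, arms $1,\dots,k+1$ receive at least
$(1-\eta)T$ pulls, so the realized quality regret is at least
$(1-\eta)z_{k+1}V_T$. These two bounds hold trivially when $k=0$ and $k=m$,
respectively. By \eqref{eq:balance}, their sum is $(1-\eta)V_T$. Take
expectations under $\nu$, let $T\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Upper Bound}

From now on, $\eta=(\log T)^{-1/8}$.

\begin{algo}[Cut]\leavevmode
\begin{enumerate}
\item Pull each arm $\lceil\sqrt{\log T}/h^2\rceil$ times. Let $\hat\mu_i$ be its
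sample mean, clipped to $[0,1]$. Choose $w\in\arg\max_{j\in\cR}\hat\mu_j$ and
put $\hat q_i=\rho\hat\mu_w-\hat\mu_i$.
\item Let $m+1$ be the first arm with $\hat q_{m+1}\le2\eta h$. It exists
because $\hat q_w\le0$. If $m=0$, commit to arm $1$.
\item With $z_i=z_i(u_m)$, let $k+1\le m+1$ be the first arm with
$\hat q_{k+1}\le(z_{k+1}+2\eta)h$. If $k=0$, commit to arm $1$.
\item Take $N=\lceil(1+\eta)B/(z_kh)^2\rceil$ fresh samples of $w$, and
$N_i=\lceil\log^2T/\hat q_i^2\rceil$ fresh samples of each $i\le k$. Denote their
means by $\tilde\mu$. Reject $i\le k$ if
\[
\rho\tilde\mu_w-\tilde\mu_i>t_i:=\sqrt{\tfrac23\log T\,(\rho^2/N+1/N_i)}.
\]
Commit to the first arm in $\{1,\dots,k+1\}$ that is not rejected.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:cut}
Cut has total regret at most $(1+o(1))V_T$ on all $1$-subgaussian instances.
\end{lemma}
\begin{proof}
Let $\Xi=\max_i|\hat\mu_i-\mu_i|$ and $\mathcal G=\{\Xi\le\eta h\}$. Then
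\[
\E\Xi=O(\eta^2h),\qquad \Pr(\mathcal G^c)\le2Ke^{-(\log T)^{1/4}/2}=o(1/\log T).
\]
Each $\hat q_i$ is within $2\Xi$ of both $\Delta_{Q,i}$ and $\rho\mu_w-\mu_i$.
For $1\le i\le k$ we have $\hat q_i>(z_k+2\eta)h$. Only finitely many pairs
$1\le k\le m<K$ occur, so $z_k$ is bounded away from zero.

\emph{Sampling.} By \eqref{eq:V}, Step 1 makes $o(V_T)$ pulls, and Step 4 makes
$O(V_T\log T)$ pulls. The contribution of Step 4 on $\mathcal G^c$ is thus
$o(V_T)$.

On $\mathcal G$ we have $\hat q_{a^*}\le2\eta h$, so $a^*\ge m+1$. The arms
$i\le k$ then have no cost regret. They satisfy $q_i\le2\hat q_i$, so their
quality regret in Step 4 is $O(\log^2T/h)=o(V_T)$. The witness has
$q_w\le2\eta h$ and $N=O(V_T)$, so its quality regret is $o(V_T)$. By
\eqref{eq:V}, its cost regret is at most
\begin{equation}\label{eq:cutcost}
(c_K-c_{m+1})N\le(1+\eta)\frac{V_T}{u_mz_k^2}+1.
\end{equation}

\emph{Cost after committing.} The chosen arm exceeds $a^*$ only if $a^*\le k$
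and $a^*$ is rejected. Since $\rho\mu_w-\mu_{a^*}\le0$, the choice of $t_{a^*}$
bounds the probability of this, given Step 1, by $T^{-1/3}$. The contribution is
at most $T^{2/3}=o(V_T)$.

\emph{Quality after committing.} If $m=0$, the chosen arm has quality gap at
most $2\eta h+2\Xi$, which contributes $o(V_T)$. If $m\ge1$ and arm $k+1$ is
chosen, the loss is at most
\begin{equation}\label{eq:cutqual}
z_{k+1}V_T+T(2\eta h+2\Xi).
\end{equation}
Suppose instead that an arm $i\le k$ is chosen. For large $T$,
\[
t_i\le\hat q_i\Big(\frac1{1+\eta}+\frac1{\log T}\Big)^{1/2}\le(1-\eta/3)\hat q_i.
\]
Outside an event of probability at most $2Ke^{-\eta^2\log^2T/72}=o(1/T)$, we have
$|\tilde\mu_j-\mu_j|\le\eta\hat q_j/6$ for all $j\le k$. Since $i$ was not
rejected, it follows that
\[
\eta\hat q_i/6\le2\Xi+|\tilde\mu_w-\mu_w|.
\]
Given Step 1, the last error has mean $O(h/\sqrt{\log T})$. As
$q_i\le\hat q_i+2\Xi$, this case contributes $O(T\eta h)+o(1)=o(V_T)$.

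By \eqref{eq:balance}, the leading terms of \eqref{eq:cutcost} and
\eqref{eq:cutqual} sum to at most $(1+\eta)V_T$ for every pair $(m,k)$. All other
terms have expectation $o(V_T)$.
\end{proof}

\begin{algo}[$\mathrm{SVE}^+$]
Run SVE with $\eps=T^{-1/3}$. If Step 2 returns $S_r\ne\emptyset$ in a round with
$s_r<T^{-1/4}$, switch at once to Cut for the remaining time. Cut uses fresh
samples and the parameters for horizon $T$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemma~\ref{lem:sharplb} gives the lower bound. Up to the switch, or throughout
if there is none, $\mathrm{SVE}^+$ coincides with SVE. By \eqref{eq:free}, its
quality regret in this period is $O(T^{2/3})$. For the cost regret, Step 2 makes
$O(T^{2/3})$ pulls. Steps 3 and 4 run only when $s_r\ge T^{-1/4}$, so they make
$O(\sqrt T\log T)$ pulls. The event $F$ contributes $O(T^{1/3})$. The total regret
in this period is therefore $o(V_T)$.

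Regret increments are nonnegative, so stopping Cut early cannot increase its
regret. By Lemma~\ref{lem:cut}, the regret after the switch is at most
$(1+o(1))V_T\Pr(\text{switch})$. This proves the worst-case upper bound.

Finally, fix an instance with $g>0$. By Lemmas~\ref{lem:survive} and~\ref{lem:F},
\[
\Pr(\text{switch})\le\Pr(F)+\sum_{r:\,s_r<T^{-1/4}}\ \sum_{j\in\cR}
\Pr(j\in S_r,\,I_r\le a^*)
\lesssim\frac{K}{T\min\{g,d\}^4}.
\]
On this instance, each regret of $\mathrm{SVE}^+$ exceeds that of SVE by at most
$O(V_T/T)=o(1)$.
\end{proof}

\end{document}
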